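# A lower bound for the outer problem in multistage transport models

Claude

*Autonomous unpublished manuscript*

Equilibria in multistage transport models are usually computed by eliminating the dual multipliers with the balancing (Sinkhorn) method and running an accelerated gradient method on the remaining outer problem. We show that the resulting rate $N^{-2}$ cannot be improved by any randomized method that queries the outer function locally at feasible points, even with exact derivatives of all orders. The example has affine costs of logarithmic size on a high-dimensional ball. On the same example, Newton's method without elimination reaches the same accuracy in $O(\ln^2N)$ steps. The obstruction is measured by the relaxation time $\tau$ of balancing. For affine costs on the unit ball, a concave term with bounded gradient and stable Hessian, and marginals at least $1/\tau$, the worst-case number of outer queries for accuracy $1/\tau$ is $\tau^{1/3}$ up to logarithmic factors.

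**Keywords:** entropy, balancing method, Sinkhorn method, partial minimization, Newton's method, local oracle, lower bound.

## 1. Introduction

In [1], the search for an equilibrium in a multistage transport model is reduced to the convex problem

$$f(y)=E(c(y))-g(y)\to\min_{y\in Q},\tag{1}$$

$$E(c)=\max_{\substack{x\ge0\\ \sum_jx_{ij}=L_i,\ \sum_ix_{ij}=W_j}}\Big\{-\sum_{i,j=1}^nx_{ij}\ln x_{ij}-\sum_{i,j=1}^nc_{ij}x_{ij}\Big\}.\tag{2}$$

Here $L,W$ are positive probability vectors, and the functions $c_{ij}(y)\ge0$ and $g(y)$ are concave. By duality, $f(y)=\min_{\lambda,\mu}\Phi(y,\lambda,\mu)$, where

$$\Phi(y,\lambda,\mu)=\ln\sum_{i,j}\exp\big(\lambda_i+\mu_j-c_{ij}(y)\big)-\langle\lambda,L\rangle-\langle\mu,W\rangle-g(y).\tag{3}$$

The method of [1] finds $(\lambda,\mu)$ by balancing and minimizes $f$ by the universal gradient method [2]. If $\nabla f$ is $\ell$-Lipschitz and the solution is at distance $R$ from the starting point, then $N$ outer iterations give error $O(\ell R^2/N^2)$ (Theorem 1 of [1]). Elimination does not increase $\ell$ (Statement 3 of [1]), and Section 4 of [1] recommends it as a general rule. Later work on combined models retains this scheme, see for example [3].

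One might hope for a much better rate. For affine costs, the first term of (3) is a log-sum-exp function, on which suitable versions of Newton's method converge globally and linearly [4–7]. The function $E$ is analytic, and its Hessian is given by a least-squares problem. We determine how much can be gained by replacing the outer gradient method with a method of higher order.

Throughout, $Q\subset\mathbb R^d$ is a convex compact set of Euclidean diameter $D$, and

$$c_{ij}(y)=b_{ij}+\langle a_{ij},y\rangle,\quad\|a_{ij}\|_2\le1,\qquad 0\preceq-\nabla^2g(y')\preceq-3\nabla^2g(y)\ \text{ for }\|y-y'\|_2\le1.\tag{4}$$

The last condition holds for every concave quadratic $g$. Let $x(y)$ be the optimal plan in (2) for $c=c(y)$.

**Definition 1.** *The relaxation time $\tau(x)$ of a plan $x$ is the least number $\tau\ge1$ such that*

$$\operatorname{Var}_L(u)\le\tau\sum_{i,j}x_{ij}(u_i-v_j)^2\quad\text{for all }u,v\in\mathbb R^n.$$

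*The relaxation time of problem (1) is $\tau=\max_{y\in Q}\tau(x(y))$.*

The number $1-1/\tau(x)$ is the second eigenvalue of $\operatorname{diag}(L)^{-1}x\operatorname{diag}(W)^{-1}x^T$. This matrix is the Jacobian of one balancing sweep at the solution, so $1-1/\tau(x)$ is the local convergence rate of balancing [8].

Our main result is Theorem 1. For every $N$ it gives problems (1), (4) on a unit ball of dimension polynomial in $N$, with costs $O(\ln N)$ and $\tau=O(N^3\ln^2N)$. On these problems, $N$ rounds of local queries to $f$ at points of $Q$ leave an error $\Omega(\ell/N^2)$. Yet $O(\ln^2N)$ second-order queries to $\Phi$ give a smaller error (Theorem 2). Thus exact elimination can turn a polylogarithmic number of Newton steps into a polynomial number. Theorem 3 shows that the dependence on $\tau$ is sharp up to logarithms.

Lower bounds for local and higher-order oracles are known for general classes of convex functions [9, 10]. The closest one is the bound $(R/r)^{2/3}$ of Carmon et al. [6] for an oracle that reveals the function in a ball of radius $r$. These proofs design the objective freely, so they do not apply to (1), (4). We use the classical chain of successive differences, together with the device of Woodworth and Srebro [11] of making each link flat near zero. The new step is to make *balancing itself* produce these flat pieces from a log-sum-exp function, and to identify their width with $\tau^{-1/2}$ up to a logarithm. The qualitative fact that projecting a smooth convex body can destroy higher smoothness is due to Kiselman [12].

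We shall need the derivatives of $E$. With suitably normalized multipliers, the optimal plan is $x_{ij}=\exp(\lambda_i+\mu_j-c_{ij})$, and it is smooth in $c$ by the implicit function theorem. Let $P$ be the orthogonal projector in $L^2(x)$ onto the complement of the matrices $(u_i+v_j)$. The derivative of $\ln x$ in a direction $h$ differs from $-h$ by such a matrix. It is also orthogonal to all such matrices, because the marginals are fixed. Hence

$$\nabla E=-x,\qquad \mathrm d(\ln x)[h]=-Ph,\qquad\nabla^2E[h,h]=\min_{u,v}\sum_{i,j}x_{ij}(h_{ij}-u_i-v_j)^2.\tag{5}$$

The same formulas hold if plans are restricted to a connected set of cells on which the optimal plan is positive.

The paper is organized as follows. Section 2 constructs a transport problem with almost flat pieces. Section 3 derives the lower bound. Section 4 gives the upper bounds with and without elimination. Section 5 contains remarks on the scope of the results.

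## 2. An example in which balancing erases curvature

Fix integers $m\ge1$, $k\ge2$ and a number $C\ge5$. Put

$$n=m(k+1)+1,\qquad w=\frac1{2n-1},\qquad r=\frac C{8k},\qquad\theta=4ke^{-C/2}.$$

There is a central origin $o_0$ of mass $(m+1)w$. It is joined, by a cell of cost 1, to a separate destination of mass $w$.

There are also $m$ *branches*, which share only $o_0$. Each branch has origins $o_1,\dots,o_k$ of mass $2w$, an origin $o_{k+1}$ of mass $w$, and destinations $d_0,\dots,d_k$ of mass $2w$. In total there are $n$ origins and $n$ destinations, and each side has mass 1. The costs in a branch depend on one parameter $t$:

| Cell | Cost | Flow divided by $w$ |
|---|---|---|
| $(o_0,d_0)$ | $1$ | $1-s$ |
| $(o_j,d_{j-1})$, $1\le j\le k$ | $1-t$ | $1+s-s'$ |
| $(o_j,d_j)$, $1\le j\le k$ | $1+t$ | $1-s+s'$ |
| $(o_{k+1},d_k)$ | $1$ | $1-s'$ |
| $(o_0,d_k)$ | $1+C$ | $s$ |
| $(o_{k+1},d_0)$ | $1+C$ | $s'$ |

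We call the last two cells *chords*. Let $S$ be the set of all cells introduced so far. Without the chords, $S$ is a spanning tree. A plan supported on $S$ is therefore determined by its chord flows, and has the form in the table with $s,s'\in[0,1]$ in each branch.

Denote the branch parameters by $t_0,\dots,t_{m-1}$. Let $E_0$ and $x^0$ be the value and the solution of (2) restricted to plans supported on $S$.

**Statement 1.** *We have $E_0=\mathrm{const}+\beta\sum_l\psi(t_l)$, where $\beta=2kw\in[\frac1{2m},\frac1m]$ and $\psi$ is an even convex $C^\infty$ function with $\psi(0)=0$. Moreover:*

*(a) $\psi''\le1$ everywhere, and $\psi''\le\theta$ on $[-2r,2r]$;*

*(b) $\psi'(t)\ge(t-8r)/2$ for $8r\le t\le1$;*

*(c) if all $|t_l|\le1$, then $x^0_{ij}\ge w/5$ on the tree, and $x^0_{ij}=\exp(\lambda_i^0+\mu_j^0-c_{ij})$ on $S$, where $\lambda_i^0+\mu_j^0\le2C+22$ for all pairs $(i,j)$.*

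**Proof.** The problem splits over the branches. Put $\sigma=s-s'$ and $e(s)=s\ln s+(1-s)\ln(1-s)$. Up to a constant and the factor $w$, a branch maximizes the concave function

$$2kt\sigma-k\big[(1+\sigma)\ln(1+\sigma)+(1-\sigma)\ln(1-\sigma)\big]-e(s)-e(s')-C(s+s').$$

With $p=2k(t-\operatorname{artanh}\sigma)$, the stationarity conditions are

$$s=\frac1{1+e^{C-p}},\qquad s'=\frac1{1+e^{C+p}},\qquad t=\operatorname{artanh}\sigma(p)+\frac p{2k}.\tag{6}$$

The function $\sigma(p)=s-s'$ is odd and increasing. Thus $p\mapsto t$ is an odd increasing diffeomorphism of $\mathbb R$, and (6) gives the maximizer for every $t$. The derivative of the optimal value in $t$ is $2k\sigma$. This proves the representation of $E_0$, with $\psi'(t)=\sigma$.

(a) Differentiating (6), we get

$$\psi''(t)=\Big(\frac1{1-\sigma^2}+\frac1{2k\sigma'(p)}\Big)^{-1}\le\min\{1,\,2k\sigma'(p)\}.$$

If $|t|\le2r$, then $|p|\le2k|t|\le C/2$. In that case $\sigma'(p)\le e^{p-C}+e^{-p-C}\le2e^{-C/2}$.

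(b) Let $0\le t\le1$. Then $0\le\sigma\le\tanh1<0.77$ and $s'\le e^{-C}<0.01$. So $s<0.8$, and therefore $0\le p\le C+2$. By (6), $\operatorname{artanh}\sigma\ge t-C/k=t-8r$. It remains to use $\tanh a\ge a/2$ on $[0,1]$.

(c) By symmetry, $|t|\le1$ implies $s,s',|\sigma|<0.8$ and $|p|\le C+2$. This gives the bound on tree flows. Since $x^0>0$ on $S$, the Lagrange conditions give the exponential form. Normalize $\lambda^0(o_0)=0$. Comparing the two tree cells at each destination of a branch, we obtain

$$\lambda^0(o_1)=\ln\frac{1+\sigma}{1-s}-t,\qquad\lambda^0(o_{k+1})-\lambda^0(o_k)=\ln\frac{1-s'}{1-\sigma}-t,$$

$$\lambda^0(o_{j+1})-\lambda^0(o_j)=-p/k,\qquad1\le j<k.$$

The first two quantities are at most 4 in absolute value, so $|\lambda_i^0|\le C+10$. Every destination belongs to a tree cell, which has cost at most 2 and flow at most 1. Hence $\mu_j^0\le C+12$. ●

In words, a small change of $t$ is absorbed almost entirely by the multipliers, which accumulate it along the branch. The plan starts to move only when the accumulated amount $2kt$ approaches the price $C$ of a chord.

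Problem (2) has no forbidden cells, so we now give the cells outside $S$ a finite cost.

**Statement 2.** *Let $0<\eta\le1$ and $\omega=\frac12\big(\eta/(300n^3)\big)^2$. Give every cell outside $S$ the cost $M=2C+22+\ln(n^2/\omega)$. If all $|t_l|\le1$, then the value $E$ and the solution $x$ of (2) satisfy*

$$0\le E-E_0\le\omega,\qquad\|x-x^0\|_1\le\frac\eta{300n^3},$$

$$\big|\nabla^2E[h,h]-\nabla^2E_0[h,h]\big|\le\frac\eta2\|h\|_\infty^2,\qquad\tau(x)\le40(k+1)^2.$$

*Here the matrix norms are entrywise.*

**Proof.** Substitute $(\lambda^0,\mu^0)$ into the dual of (2). The cells of $S$ contribute 1 to the sum of exponentials. By Statement 1(c), the other cells contribute at most $\omega$. Since $E_0=-\langle\lambda^0,L\rangle-\langle\mu^0,W\rangle$, we get $E\le E_0+\omega$.

The exponential form of $x$ gives $E-E_0=\sum x^0_{ij}\ln(x^0_{ij}/x_{ij})$. Pinsker's inequality yields $\|x-x^0\|_1\le\sqrt{2\omega}$, which is the second bound. In particular, both plans are at least $w/10\ge1/(20n)$ on the tree.

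Let $\|h\|_\infty\le1$, and let $(u,v)$ attain the minimum in (5) for either plan. The minimum is at most 1, so $|u_i+v_j|\le1+\sqrt{20n}$ on tree cells. For an arbitrary cell, $u_i+v_j$ is an alternating sum of fewer than $2n$ such values. Thus $|h_{ij}-u_i-v_j|\le12n^{3/2}$ everywhere. Using each minimizer as a trial point in the other problem, we see that the two minima differ by at most $144n^3\|x-x^0\|_1\le\eta/2$.

Finally, the tree cells of a branch form a path of length $2k+2$ starting at $o_0$, and the origins $o_1,\dots,o_{k+1}$ have total mass less than $(2k+2)w$. For any $u,v$, the Cauchy–Schwarz inequality along these paths gives

$$\operatorname{Var}_L(u)\le\sum_iL_i(u_i-u_{o_0})^2\le(2k+2)^2w\sum_{\text{tree}}(u_i-v_j)^2\le40(k+1)^2\sum_{i,j}x_{ij}(u_i-v_j)^2.\quad ●$$

## 3. Outer methods of arbitrary order

**Definition 2.** *An outer method with $N$ rounds of $q$ queries is a measurable, possibly randomized procedure of the following form. In each round it chooses at most $q$ points of $Q$, using the earlier answers. For each chosen point $y$ it receives the matrix $c(y)$ and the germ of $f$ at $y$. After $N$ rounds it returns a point $\hat y\in Q$.*

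Such a method knows all derivatives of $f$ at its query points. It also knows $L$ and $W$, so from $c(y)$ it can compute the exact plan and multipliers. It is not given the individual vectors $a_{ij}$ or the separate derivatives of $g$. The universal method of [1] is an outer method, as are Newton and tensor methods applied to $f$.

**Theorem 1.** *Let $N,q\ge1$, $m=16(N+1)$, $0<\delta\le1/(100m^3)$ and $\Lambda=\ln(1/\delta)$. Let $Q$ be the unit ball in $\mathbb R^d$, where $d\ge256qm^5$. For every outer method with $N$ rounds of $q$ queries there is a problem (1), (4) with the following properties on $Q$:*

1. *$n=O(N^{5/2}\Lambda)$, $\ L_i,W_j\ge1/(2n)$, $\ 0\le c_{ij}(y)\le O(\Lambda)$, and $\tau=O(N^3\Lambda^2)$;*
2. *$g\in C^\infty$, and $|g|$, $\|\nabla g\|_2$, $\|\nabla^2g\|_2$ are at most $\delta$;*
3. *$\nabla f$ is Lipschitz with constant $\ell=1/m$;*
4. *with probability at least $0.98$,*

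$$f(\hat y)-\min_Qf\ge\frac1{100m^3}=\frac{\ell}{25600\,(N+1)^2}.\tag{7}$$

*The same conclusion holds with $g\equiv0$ if, instead of the germ, the method receives $f(y)$, $\nabla f(y)$ and $\nabla^2f(y)$ with adversarial errors of norm at most $\delta$. All constants in $O(\cdot)$ are absolute.*

The only role of $g$ is thus to prevent the method from decoding tiny terms in exact answers.

**Proof.** *Step 1: the costs.* Apply the construction of Section 2 with

$$\eta=\delta/3,\qquad C=6\Lambda,\qquad k=\lceil Cm^{3/2}\rceil,$$

and put $b=1/(4\sqrt m)$. Since $m\ge32$, we have $\Lambda\ge15$, and

$$\frac1{16m^{3/2}}\le r\le\frac b{2m},\qquad\theta\le48\Lambda m^{3/2}\delta^3\le\frac\eta4.\tag{8}$$

For a matrix $\Xi$ with columns $\xi_1,\dots,\xi_{m-1}\in\mathbb R^d$, define

$$z_0=b,\qquad z_i(y)=\tfrac14\langle\xi_i,y\rangle\quad(0<i<m),\qquad z_m=0,\qquad t_l(y)=z_l-z_{l+1}.$$

Call $\Xi$ *admissible* if $\|\Xi^T\Xi-I\|_2\le1/2$. In that case $|t_l|<1$ on $Q$ and $\|\nabla t_l\|_2<1$. The costs are therefore nonnegative and satisfy (4). Property 1 follows from Statement 2, because $\ln n=O(\Lambda)$ and hence $M=O(\Lambda)$.

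*Step 2: the function $g$.* Choose an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-r,r]$ and equals 1 outside $[-2r,2r]$. Define $\hat\psi$ by $\hat\psi''=\chi\psi''$ and $\hat\psi(0)=\hat\psi'(0)=0$. Then $\hat\psi=0$ on $[-r,r]$, and $0\le\psi''-\hat\psi''\le\theta$ by Statement 1(a). Put

$$g(y)=(E-E_0)(c(y))+\beta\sum_l(\psi-\hat\psi)(t_l(y))-\eta\|y\|_2^2.$$

Then

$$f(y)=\mathrm{const}+\beta\sum_{l=0}^{m-1}\hat\psi(t_l(y))+\eta\|y\|_2^2,\tag{9}$$

where the constant does not depend on $\Xi$.

Let $\Xi$ be admissible. By Statement 2 and (5), the first term of $g$ and its first two derivatives are bounded on $Q$ by $\eta/2$. For the second term the corresponding bound is $\beta m\theta\le\eta/4$. Hence $\eta I\preceq-\nabla^2g\preceq3\eta I$ and $|g|,\|\nabla g\|_2\le3\eta$. This gives the rest of (4) and property 2.

For a unit vector $e$ we have $\sum_l\langle\nabla t_l,e\rangle^2\le\frac14\|\Xi^Te\|_2^2\le\frac38$. Thus $\nabla^2f[e,e]\le\frac3{8m}+2\eta\le\frac1m$, which is property 3.

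*Step 3: the error when $z_{N+1}$ is small.* For admissible $\Xi$, let $z_i^*=b(1-i/m)$ for $0<i<m$, and put $y^*=4\Xi(\Xi^T\Xi)^{-1}z^*$. Then

$$\|y^*\|_2^2\le32\|z^*\|_2^2\le32b^2m/3<1.$$

At $y^*$ all $t_l$ equal $b/m$, so $\sum_l\psi(t_l(y^*))\le b^2/(2m)$.

Now let $y\in Q$ satisfy $|z_{N+1}(y)|\le r$. The mean $\bar t$ of $t_0(y),\dots,t_N(y)$ is at least $(b-r)/(N+1)$. By (8), $\bar t-8r\ge b/(2(N+1))$. Nonnegativity of $\psi$, Jensen's inequality and Statement 1(b) give

$$\sum_l\psi(t_l(y))\ge(N+1)\frac{(\bar t-8r)^2}4\ge\frac{b^2}m.$$

Consequently

$$E_0(c(y))-E_0(c(y^*))\ge\frac{\beta b^2}{2m}\ge\frac1{64m^3}.$$

On $Q$, the difference $f-E_0\circ c$ lies in $[-\eta/4,\eta]$, and $(E-E_0)\circ c$ lies in $[0,\omega]$. Both intervals are shorter than $\delta/2$. So, for both $f$ and $E\circ c$, the error at $y$ is at least

$$\frac1{64m^3}-\frac1{200m^3}>\frac1{100m^3}.$$

*Step 4: one new direction per round.* Draw the $\xi_i$ independently from $\mathcal N(0,I/d)$, and regard $\hat y$ as a query in round $N+1$. Consider an auxiliary run of the method. In round $j$ it receives the true matrices $c(y)$, together with the germs of the function (9) with the sum restricted to $l<j$. These answers depend only on $\xi_1,\dots,\xi_j$ and on the vectors $\Xi^Ty$ at the queried points.

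Fix $i$, and let $U_i$ be the span of the queries made in rounds $1,\dots,\min\{i,N+1\}$ of the auxiliary run. Orthonormalize these queries in order, obtaining $e_1,e_2,\dots$. Condition on the random seed and on all columns other than $\xi_i$. Then $e_a$ depends on $\xi_i$ only through $\langle\xi_i,e_1\rangle,\dots,\langle\xi_i,e_{a-1}\rangle$.

By induction on $a$, given these products, the component of $\xi_i$ orthogonal to $e_1,\dots,e_{a-1}$ is a centered Gaussian vector with covariance $I/d$ on that orthogonal complement. Hence each $\langle\xi_i,e_a\rangle$ has conditional law $\mathcal N(0,1/d)$, and

$$\mathbb E\,\|\operatorname{proj}_{U_i}\xi_i\|_2^2\le q(N+1)/d.$$

Let $\mathcal H$ be the event that $\|\operatorname{proj}_{U_i}\xi_i\|_2<2r$ for all $i$. By Markov's inequality and (8), it fails with probability at most $qm(N+1)/(4r^2d)\le1/64$. Also $\mathbb E\|\Xi^T\Xi-I\|_F^2\le m^2/d$, so $\Xi$ is inadmissible with probability at most $4m^2/d<1/1000$. By averaging, there is a fixed admissible $\Xi$ for which $\mathcal H$ has probability at least $0.98$ over the seed.

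On $\mathcal H$, every query $y$ of round $j$ satisfies $|z_i(y)|<r/2$ for all $i\ge j$. Therefore $|t_l(y)|<r$ for $l\ge j$, and the omitted terms of (9) vanish near $y$. By induction over the rounds, the auxiliary run coincides with the true run. In particular, $|z_{N+1}(\hat y)|<r$, and Step 3 gives (7).

Finally, by property 2, the value, gradient and Hessian of (9) are answers with error at most $\delta$ for the objective $E\circ c$. Step 3 covers this objective too, and its Hessian is at most $(\frac3{8m}+\frac\eta2)I\preceq I/m$. This proves the assertion for $g\equiv0$. ●

## 4. Newton's method with and without balancing

Following [4, 5], call a convex $C^2$ function $F$ *$\rho$-stable* on a set if $\nabla^2F(z')\preceq3\nabla^2F(z)$ for all points of the set with $\|z-z'\|\le\rho$. The next statement is the standard trust-region estimate from those papers.

**Statement 3.** *Let $F$ be $\rho$-stable on a convex compact set $X$ whose diameter in the same norm is at most $D_X$. Let $z^+$ minimize*

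$$\langle\nabla F(z),z'-z\rangle+\tfrac32\nabla^2F(z)[z'-z,z'-z]$$

*over $z'\in X$ with $\|z'-z\|\le\rho$. Then, with $a=\min\{1,\rho/D_X\}$,*

$$F(z^+)-\min_XF\le(1-a/9)\big(F(z)-\min_XF\big).$$

**Proof.** Let $z^*$ be a minimizer and $e=a(z^*-z)$. Stability and convexity give

$$\langle\nabla F(z),e\rangle+\tfrac16\nabla^2F(z)[e,e]\le F(z+e)-F(z)\le-a\big(F(z)-F(z^*)\big).$$

At $z'=z+e/9$, the quadratic model equals one ninth of the left-hand side. By stability, the model majorizes $F(z')-F(z)$ on the feasible set of the step. ●

Below, $\Delta$ is a known upper bound on $\max_Qf-\min_Qf$, and $0<\varepsilon\le\Delta/2$. We count exact evaluations of a function together with its gradient and Hessian. First we apply Statement 3 to the joint problem, as was done for matrix scaling in [4].

**Theorem 2.** *Assume (4) and $0\le c_{ij}(y)\le\bar c$ on $Q$. Put $B=\bar c+\ln\big(1/\min_{i,j}\{L_i,W_j\}\big)$. Then an $\varepsilon$-solution of (1) can be found with*

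$$O\Big((1+D+B)\ln\frac{\Delta+2B}\varepsilon\Big)$$

*second-order queries to $\Phi$. For the problems of Theorem 1 with $\delta=1/(100m^3)$, an error of half the bound (7) is reached in $O(\ln^2(N+1))$ such queries.*

**Proof.** Optimal multipliers satisfy $\lambda_i=\ln L_i-\ln\sum_j\exp(\mu_j-c_{ij})$. Their oscillation is therefore at most $B$, and the same holds for $\mu$. The function $\Phi$ is invariant under separate constant shifts of $\lambda$ and $\mu$, so it suffices to minimize it over $X=Q\times[0,B]^{2n}$.

Use the norm $\|y\|_2+\|\lambda\|_\infty+\|\mu\|_\infty$, in which $X$ has diameter $D+2B$. The Hessian of the first term in (3) is a variance with respect to the normalized exponential weights. A step of length $1/2$ changes these weights by a factor of at most $e$. A variance is a minimum of weighted sums of squares, so it also changes by a factor of at most $e$. Together with (4), this shows that $\Phi$ is $\frac12$-stable.

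The error at a starting point $(y_0,0,0)$ is at most $\Delta+2B$. Now iterate Statement 3 and use $f\le\Phi$. In Theorem 1 we have $D=2$ and $B=O(\ln m)$, and we may take $\Delta=4$. ●

For the outer function we need to know how fast the balanced plan can change. This is a question about the $\ell_\infty$ norm of an electrical-flow projector. A bound in terms of conductance is given in [13], and a related bound for matrix scaling in [14]. We use a form in terms of $\tau$, proved by the entropy method for random walks, see [15].

**Statement 4.** *Let $H=\ln(e/\min_iL_i)$. The projector in (5) satisfies $\|Ph\|_\infty\le14H\sqrt{\tau(x)}\,\|h\|_\infty$.*

**Proof.** In this proof, inner products and $L^1$ norms are taken with respect to $x$. Let $\Pi_1$ and $\Pi_2$ be the conditional expectations given the origin and the destination, respectively. Write $(h-Ph)_{ij}=u_i+v_j$, with $u$ of mean zero. The normal equations are $u=\Pi_1(h-v)$ and $v=\Pi_2(h-u)$.

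On functions of the origin, $G=\Pi_1\Pi_2$ is self-adjoint, and its norm on mean-zero functions is $1-1/\tau(x)$. Hence

$$u=\sum_{t\ge0}G^t\Pi_1(I-\Pi_2)h.$$

Fix an origin $i$ and consider the probability densities $p_t=G^t(\mathbf 1_i/L_i)$. Then

$$|u_i|=\Big|\sum_{t\ge0}\langle p_t-\Pi_2p_t,h\rangle\Big|\le\|h\|_\infty\sum_{t\ge0}\|p_t-\Pi_2p_t\|_{L^1}.$$

Put $\operatorname{Ent}p=\langle p,\ln p\rangle$. Pinsker's and Jensen's inequalities give

$$\|p_t-\Pi_2p_t\|_{L^1}^2\le2(\operatorname{Ent}p_t-\operatorname{Ent}\Pi_2p_t)\le2(\operatorname{Ent}p_t-\operatorname{Ent}p_{t+1}).$$

Let $T=\lceil H\tau(x)\rceil\le2H\tau(x)$. We have $\operatorname{Ent}p_0\le H$, and for $j\ge1$,

$$\operatorname{Ent}p_{jT}\le\operatorname{Var}p_{jT}\le e^{-2jH}/L_i\le He^{-j}.$$

Applying the Cauchy–Schwarz inequality on consecutive blocks of length $T$, we obtain

$$\sum_{t\ge0}\|p_t-\Pi_2p_t\|_{L^1}\le\sqrt{2TH}\sum_{j\ge0}e^{-j/2}\le6H\sqrt{\tau(x)}.$$

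Finally, $Ph=(I-\Pi_2)(h-u)$, so $\|Ph\|_\infty\le2\|h\|_\infty+2\|u\|_\infty$. ●

Acceleration with exponent $2/3$ for stable Hessians is due to Carmon et al. [6]. We follow the contracting proximal scheme used for this purpose by Doikov [7]. We include the proof because our hypothesis is stability on $Q$ only.

**Theorem 3.** *Assume (4), and let $\kappa=14H\sqrt{\bar\tau}$, where $\bar\tau\ge\tau$ is known. A deterministic outer method finds an $\varepsilon$-solution of (1) with*

$$O\Big((1+\kappa D)^{2/3}\ln^2\frac{(2+\kappa D)\Delta}\varepsilon\Big)$$

*second-order queries to $f$.*

**Proof.** By (5) and Statement 4, $x_{ij}(y')\le e^{\kappa\|y-y'\|_2}x_{ij}(y)$ on $Q$. The last formula in (5), together with (4), shows that $f$ is $\rho$-stable with $\rho=1/\kappa$. If $\rho\ge D$, apply Statement 3 directly. Otherwise put

$$\alpha=\tfrac12(\rho/D)^{2/3},\qquad K=\Big\lceil\frac1\alpha\ln\frac{3\Delta}\varepsilon\Big\rceil,\qquad A_j=\frac{D^2}{\Delta(1-\alpha)^j},\qquad\zeta=\frac D{2K}.$$

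Note that $\zeta\le\rho/(4\alpha)$. Start from $y_0=z_0\in Q$, and for $0\le j<K$ define

$$F_j(z)=A_{j+1}f\big((1-\alpha)y_j+\alpha z\big)+\tfrac12\|z-z_j\|_2^2.$$

This function is 1-strongly convex and $(\rho/\alpha)$-stable on $Q$. Let $\bar z_j$ be its minimizer on $Q$. Find $z_{j+1}\in Q$ with $F_j(z_{j+1})\le F_j(\bar z_j)+\zeta^2/2$, so that $\|z_{j+1}-\bar z_j\|_2\le\zeta$. Set $y_{j+1}=(1-\alpha)y_j+\alpha z_{j+1}$.

Let $y^*$ minimize $f$, and put $\Psi_j=A_j(f(y_j)-f(y^*))+\frac12\|y^*-z_j\|_2^2$. Convexity of $f$ and strong convexity of $F_j$ give

$$\Psi_j+A_{j+1}f(y^*)\ge F_j(y^*)\ge F_j(z_{j+1})+\tfrac12\|y^*-z_{j+1}\|_2^2-\tfrac12\zeta^2-D\zeta.$$

Thus $\Psi_{j+1}+\frac12\|z_{j+1}-z_j\|_2^2\le\Psi_j+D^2/K$. Since $\Psi_0\le\frac32D^2$, summation yields

$$\Psi_K+\tfrac12\sum_j\|z_{j+1}-z_j\|_2^2\le3D^2.$$

It follows that $f(y_K)-f(y^*)\le\varepsilon$ and $\sum_j\|\bar z_j-z_j\|_2\le3D\sqrt K$.

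To find $z_{j+1}$, try the radii $R=\rho/\alpha,\,2\rho/\alpha,\,4\rho/\alpha,\dots$. For each radius, start at $z_j$ and use Statement 3 to minimize $F_j$ to accuracy $\zeta^2/2$ on $Q\cap\{\|z-z_j\|_2\le R\}$. Stop when the result lies within $R/2$ of $z_j$.

Since $\zeta\le R/4$, at termination the exact constrained minimizer lies strictly inside the ball, and so equals $\bar z_j$. Termination occurs at the latest when $R\ge4\|\bar z_j-z_j\|_2$. The initial error is at most $A_K\Delta$, so one trial takes $O\big((\alpha R/\rho)\ln(K\Delta/\varepsilon)\big)$ queries. Summing over the radii and over $j$ gives

$$O\Big(\big(K+\alpha D\sqrt K/\rho\big)\ln\frac{K\Delta}\varepsilon\Big)$$

queries, which implies the stated bound. ●

Theorems 1 and 3 combine into the following summary.

**Corollary.** *Consider problems (1), (4) on Euclidean unit balls of arbitrary dimension, with $\|\nabla g\|_2\le1$, relaxation time at most $\bar\tau$, and marginals at least $1/\bar\tau$. Let $N^*(\bar\tau)$ be the least number of queries with which an outer method reaches accuracy $1/\bar\tau$, with probability at least $1/2$, on every such problem. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $\bar\tau$,*

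$$c_1\,\bar\tau^{1/3}\ln^{-2/3}\bar\tau\le N^*(\bar\tau)\le c_2\,\bar\tau^{1/3}\ln^{8/3}\bar\tau.$$

**Proof.** For the upper bound, use Theorem 3 with $D=2$, $\Delta=4$ and $H\le1+\ln\bar\tau$. For the lower bound, use Theorem 1 with $q=1$, $\delta=1/(100m^3)$ and $N=\lceil c_1(\bar\tau/\ln^2\bar\tau)^{1/3}\rceil$. If $c_1$ is small and $\bar\tau$ is large, then $\tau\le\bar\tau$, $2n\le\bar\tau$ and $100m^3<\bar\tau$. ●

The upper bound uses only second derivatives. In the worst case, higher derivatives and randomization therefore save at most logarithmic factors.

## 5. Concluding remarks

Statement 3 of [1] has no dimension-free analogue for the Hessian, even for problem (2). Take one branch with $C=2\ln(32k)$ and $k$ large. Statement 1 gives $\psi''(0)\le1/8$ and $\psi'(16r)\ge4r$, so $\psi''\ge1/4$ somewhere on $[0,16r]$. By Statement 2 with a small constant $\eta$, the Lipschitz constant of the second derivative of $E(c(t))$ is $\Omega(n/\ln n)$. By contrast, the third derivative of the log-sum-exp term in (3) is bounded by an absolute constant.

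Theorem 3 extends to the costs that arise for stochastic equilibria:

$$c_{ij}(y)=-\gamma\ln\sum_{p\in P_{ij}}\exp\big(-(b_p+\langle a_p,y\rangle)/\gamma\big),\qquad\|a_p\|_2\le1,\quad0<\gamma\le1.$$

If $\pi_p$ denotes the logit probability of route $p$, then (5) and the chain rule give

$$\nabla^2(E\circ c)[e,e]=\min_{u,v,s}\sum_{i,j}\sum_{p\in P_{ij}}x_{ij}\pi_p\Big[(\langle a_p,e\rangle-u_i-v_j)^2+(\gamma^{-1}-1)(\langle a_p,e\rangle-s_{ij})^2\Big].$$

The logarithms of the weights $x_{ij}\pi_p$ are $(\kappa+2/\gamma)$-Lipschitz in $y$. Under the same assumptions on $Q$ and $g$, the theorem therefore holds with $\kappa+2/\gamma$ in place of $\kappa$.

The lower bound concerns queries to the outer function in high dimension. It does not restrict methods that read the vectors $a_{ij}$, or that use the mixed derivatives of $\Phi$ as in Theorem 2. Our example belongs to the general class (1), but we have not realized it by shortest-path costs of a road network. In terms of the number of zones it gives $\Omega((n/\ln n)^{2/5})$ queries, and we do not know whether this exponent is sharp.
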